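# Fitting Collapsible Partial Lexicographic Preference Trees: NP-Completeness and Tight Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial lexicographic preference tree is *collapsible*, or *UI-CP*, if all its paths respect one importance order of the issues. Liu and Truszczynski (2015) conjectured that deciding whether such a tree is consistent with a set of examples is NP-complete. We prove the conjecture and show that two naive algorithms are essentially optimal. First, the problem can be solved by trying all $p!$ orders of the $p$ issues, and under the Strong Exponential Time Hypothesis the factor $p!$ cannot be reduced to $(p!)^{1-\varepsilon}$. Second, one of three fixed trees always satisfies a third of the examples, or a half if all examples are strict. Unless P = NP, no polynomial-time algorithm finds a UI-CP tree that beats these fractions by $p^{-c}$, for any constant $c$, even when a perfect tree exists. None of the results restricts the size of the tree.

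## Introduction

Lexicographic models describe preferences over combinatorial domains by saying which issues matter most and which of their values are preferred. Complete lexicographic preference trees (Booth et al. 2010) let both choices depend on the values of more important issues. *Partial* lexicographic preference trees, or PLP-trees (Liu and Truszczynski 2015), also let a branch ignore some issues. Among them, the UI-CP trees model an agent with a single importance order, whose preferences on an issue, and whether she cares about it at all, depend on the context.

The basic learning problem is to find a tree that agrees with given comparisons. Liu and Truszczynski settled its complexity for five of their six classes. For UI-CP trees they stated membership in NP and conjectured completeness. To our knowledge the conjecture has remained open. For complete trees and strict examples, the corresponding problem is in P (Booth et al. 2010).

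Earlier lower bounds for trees with one importance order either limit the size of the tree or rely on inconsistent data (Schmitt and Martignon 2006; Liu and Truszczynski 2015). On the algorithmic side, Moussa and Liu (2019) replaced the search through $p!$ orders by dynamic programming over $2^p$ subsets for unconditional preferences. One might hope for a similar algorithm for UI-CP trees, or for a good approximate fit when the data are free of noise.

In this paper, we prove the conjecture and give evidence against both hopes.

1. Consistency is NP-complete, even if all examples are strict and only one issue may occur in conditions (Theorem 2).
2. The factor $p!$ cannot be improved to $(p!)^{1-\varepsilon}$ under the Strong Exponential Time Hypothesis (SETH), or to $2^{o(p\log p)}$ under the Exponential Time Hypothesis (ETH) (Theorem 5).
3. It is NP-hard to distinguish consistent data from data on which no UI-CP tree has accuracy above $1/3+p^{-c}$. For strict examples the bound is $1/2+p^{-c}$. The constants $1/3$ and $1/2$ are optimal (Proposition 6 and Theorem 7).
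4. Under Gap-ETH, exceeding these constants by $2^{-p^{1-\varepsilon}}$ with a UI-CP tree on consistent data takes time $2^{\Omega(p\log p)}$ (Theorem 9).

Several ingredients come from earlier work. Storing a number as the position of an element among reference elements underlies the ETH bounds for permutation constraints of Kim and Gonçalves (2012) and Casares et al. (2023), which build on Lokshtanov, Marx, and Saurabh (2011). We add an antichain encoding that fits our restricted constraints and gives the exact constant in the exponent. Amplifying hardness by summing hidden bits follows the idea of XOR lemmas (Yao 1982; Hancock et al. 1996), and sampling by expander walks is due to Ajtai, Komlós, and Szemerédi (1987). The main new tool is Lemma 3, which hides a bit behind an ordering constraint from trees of unlimited size.

The next section recalls the model. We then treat exact learning, followed by approximate learning, and end with open problems.

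## Partial Lexicographic Preference Trees

Let $\mathcal I$ be a set of $p$ binary issues. An *outcome* is a map $\mathcal I\to\{0,1\}$. In a *PLP-tree*, each inner node has an issue, a preference $1>0$ or $0>1$, and one child for each value. No issue is repeated along a path.

A tree compares outcomes $\alpha$ and $\beta$ starting from its root. If they agree on the issue of the current node, the comparison moves to the child for their common value. If they differ, it stops, and the outcome with the preferred value is strictly better. If it reaches a leaf, the outcomes are equivalent. We call the result the *verdict*.

### Collapsible Trees

A tree *follows* a linear order $\pi$ of $\mathcal I$ if the issues on every path appear in increasing order. It is *collapsible* if it follows some order. Such a tree can be stored as one list of issues with partial conditional preference tables, where a missing entry means that the issue is skipped.

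We use *UI-CP tree* to mean any collapsible tree. This includes the UI-FP and UI-UP trees, which use the same issues and preferences on all paths. The lower bounds do not depend on this convention: their negative instances exclude all collapsible trees, and the trees built for their positive instances are not of these special types. Trees without a common order form the classes CI-FP, CI-UP and CI-CP, whose preferences are, respectively, always $1>0$, fixed for each issue, or arbitrary.

### Passive Learning

An *example* consists of two distinct outcomes and a label. The *strict* example $(\alpha,\beta,1)$ asserts $\alpha\succ\beta$, and the *equivalence* example $(\alpha,\beta,0)$ asserts $\alpha\approx\beta$. A tree *satisfies* an example if it gives that verdict. Throughout, $\mathcal E$ is a set of $m$ examples, and logarithms have base 2.

**Definition 1.** CONSLEARN asks whether some UI-CP tree is *consistent* with $\mathcal E$, that is, satisfies all its examples.

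**Definition 2.** MAXLEARN, in its optimization form, asks for a UI-CP tree that satisfies as many examples as possible. We write $\mathrm{opt}(\mathcal E)$ for the largest attainable fraction.

We use three standard hypotheses about formulas with $N$ variables.

- **ETH:** for some $\theta>0$, 3-SAT has no $O(2^{\theta N})$-time algorithm.
- **SETH:** there is no $\varepsilon>0$ such that, for every $k$, $k$-SAT has an $O(2^{(1-\varepsilon)N})$-time algorithm.
- **Gap-ETH:** there are $\theta,\delta,\Delta>0$ such that, for 3-CNF formulas with at most $\Delta$ occurrences per variable, no $O(2^{\theta N})$-time algorithm distinguishes satisfiable formulas from those in which every assignment falsifies at least $\delta N$ clauses.

For the first two see Impagliazzo and Paturi (2001). The third is due to Dinur (2016) and Manurangsi and Raghavendra (2017). Its bounded-occurrence form follows from the form with $O(N)$ clauses by the reduction of Papadimitriou and Yannakakis (1991).

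## Learning UI-CP PLP-trees

### The CONSLEARN Problem

Once the order is known, the greedy test of Liu and Truszczynski finds the tree.

**Proposition 1.** *Given $\mathcal E$ and $\pi$, one can decide in polynomial time whether some tree following $\pi$ is consistent with $\mathcal E$. Hence CONSLEARN is in NP and is solvable in time $p!\cdot\mathrm{poly}(m,p)$.*

*Proof.* If $\mathcal E$ has no strict example, return a leaf. Otherwise, fail if no issue remains, and let $X$ be the first remaining issue if one does. A tree on the remaining issues that follows $\pi$ can use $X$ only at its root.

Suppose that an equivalence example differs on $X$, or that two strict examples differing on $X$ favor opposite values. Then $X$ cannot be the root, so we discard it and continue.

Otherwise, put $X$ at the root, with a preference that satisfies all examples differing on $X$. For $z=0,1$, recurse with the later issues on the set $\mathcal E_z$ of examples whose outcomes both have $X=z$. This step loses no solution. If a consistent tree has root $X$, its subtrees solve the two subproblems. If it has another root, it solves both itself.

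The subproblems at any one position of $\pi$ have disjoint example sets, so the time is polynomial. □

**Theorem 2.** *CONSLEARN is NP-complete for UI-CP trees. It is NP-hard even if all examples are strict and differ on at most three issues. It stays NP-hard if, in addition, the tree must use only the preference $1>0$ and its tables may be conditioned only on one designated issue.*

*Proof.* (Membership) This is Proposition 1.

(Hardness) Let $\varphi$ be a CNF formula with three literals per clause. We use an issue $Z$ and two issues $a_o,b_o$ for each occurrence $o$ of a literal. For disjoint sets $P,Q$ of issues other than $Z$, let $[P,Q]_z$ be the strict example $(\alpha,\beta,1)$ in which $\alpha(Z)=\beta(Z)=z$ and, on the other issues, $\alpha$ and $\beta$ are the indicators of $P$ and $Q$. The examples are:

1. $[\{a_o\},\{b_o\}]_0$ for each occurrence $o$;
2. $[\{b_o:o\in D\},\emptyset]_0$ for each clause $D$;
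3. $[\{b_o\},\{a_{o'}\}]_1$ for each ordered pair $(o,o')$ of occurrences of complementary literals;
4. $[\{a_o\},\emptyset]_1$ for each occurrence $o$.

We show that $\varphi$ is satisfiable if and only if a consistent tree exists.

($\Rightarrow$) Let $S$ contain one true occurrence from each clause. Order the issues in five groups:
$$Z,\quad \{b_o:o\notin S\},\quad \{a_o:o\in S\},\quad \{b_o:o\in S\},\quad \{a_o:o\notin S\}.$$
Use the preference $1>0$ everywhere, and skip the second group exactly when $Z=0$. Examples of types 1, 2 and 4 are then satisfied. An example of type 3 could fail only if both $o$ and $o'$ were in $S$, which is impossible. This tree obeys the extra restrictions.

($\Leftarrow$) Let $T$ be any consistent tree, following an order $<$. Until they are decided, all examples with subscript $z$ travel along one path $L_z$: that of the outcome with $Z=z$ and all other values 0.

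For each clause $D$, its example of type 2 forces some $b_o$ with $o\in D$ to lie on $L_0$ with preference $1>0$. The example of type 1 for $o$ then forces $a_o<b_o$. Select this occurrence.

Similarly, type 4 puts every $a_{o'}$ on $L_1$ with preference $1>0$. Type 3 then forces $b_o<a_{o'}$ for all complementary $o,o'$. Two complementary selected occurrences would give
$$a_o<b_o<a_{o'}<b_{o'}<a_o.$$
So the selected literals can all be made true. □

The only conditional feature of the tree in this proof is that it skips some issues when $Z=0$.

### From Ordering Clauses to Examples

The stronger bounds share one construction.

**Definition 3.** An *ordering clause* of *width* $w\ge1$ over a set $V$ is a disjunction
$$(a_1<b_1)\vee\dots\vee(a_w<b_w)$$
whose *heads* $b_1,\dots,b_w$ are distinct from each other and from all the *tails* $a_1,\dots,a_w$. Tails may repeat. A *test* is a nonempty sequence of ordering clauses, no two of which share an element. We write $\mathrm{viol}_\pi(\tau)$ for the number of clauses of a test $\tau$ that are false in an order $\pi$.

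**Lemma 3.** *Fix $k\ge1$ and $q\in\{2,3\}$, and put $K=2\cdot(k+1)!$ and $\eta=1/(2k+2)$. Let $\mathcal T$ be a list of tests over $V$, each with at most $t$ clauses of width at most $k$. In time polynomial in $|V|$ and $m$, one can construct a set $\mathcal E$ of $m=|\mathcal T|K^t$ examples over $p=|V|+t+1+\lceil\log m\rceil$ issues, including those of $V$, with the following properties.*

*(a) If $q=2$, all examples are strict.*

*(b) If some order of $V$ satisfies all clauses in $\mathcal T$, then a UI-CP tree with $O(mp)$ nodes is consistent with $\mathcal E$.*

*(c) The fraction of $\mathcal E$ satisfied by any tree following an order $\pi$ is at most*
$$\frac1q+\Big(1-\frac1q\Big)\,\mathbb E_{\tau\in\mathcal T}\Big[(1-\eta)^{\mathrm{viol}_\pi(\tau)}\Big].$$

*Proof.* (Construction) Add to $V$ issues $y_1,\dots,y_t$, an issue $Z$, and $\lceil\log m\rceil$ *address* issues. Consider a test $\tau=(C_1,\dots,C_r)$ with widths $w_1,\dots,w_r$. Give it $K^t/\prod_j(2w_j+2)$ addresses of its own. This is an integer, and at most $m$ addresses are used in total.

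For each address of $\tau$, each *state* vector $u\in\prod_j\{0,\dots,w_j\}$ and each $s\in\{0,1\}^r$, we define a *pattern* in $\{0,1,*\}^p$. Write $C_j=\bigvee_i(a_i<b_i)$. The *carriers* of $C_j$ are $y_j$, numbered 0, and the heads $b_i$, numbered $i$.

1. The address issues spell the address, and $Z$ has the symbol $*$.
2. Carrier number $u_j$ of $C_j$ has the symbol $*$. Its other carriers have $s_j$.
3. If $u_j=i\ge1$, the tail $a_i$ has the symbol 1.
4. All remaining issues have the symbol 0.

For a clause of width two with distinct tails, the rules give:

| $u_j$ | $a_1$ | $a_2$ | $y_j$ | $b_1$ | $b_2$ |
|---|---|---|---|---|---|
| 0 | 0 | 0 | $*$ | $s_j$ | $s_j$ |
| 1 | 1 | 0 | $s_j$ | $*$ | $s_j$ |
| 2 | 0 | 1 | $s_j$ | $s_j$ | $*$ |

Obtain $\alpha$ by replacing every $*$ with 1, and $\beta$ by replacing every $*$ with 0. Let $\ell=(s_1+\dots+s_r)\bmod q$. The example is $(\alpha,\beta,1)$ if $\ell=0$, $(\beta,\alpha,1)$ if $\ell=1$, and $(\alpha,\beta,0)$ if $\ell=2$. This gives (a).

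An example determines its pattern, which determines the address, $u$ and $s$. So the examples are distinct, and each test contributes exactly $K^t$ of them. A tree processes an example by reading symbols of its pattern until it meets a $*$ or a leaf.

(Completeness) Put the address issues first, then $V$ in the satisfying order, then $y_1,\dots,y_t$, and finally $Z$. The tree reads the address and thereby learns $\tau$.

For each $C_j$, fix a true disjunct $a_i<b_i$. The tree reads $a_i$ when its turn comes. If it sees 0, then $u_j\neq i$, and it later reads $s_j$ from $b_i$. If it sees 1, then $u_j\ne0$, and it later reads $s_j$ from $y_j$. These instructions do not conflict, since the clauses are disjoint. All other issues before $Z$ are skipped.

The tree now knows $\ell$ and has met no $*$. It ends with $Z$ and the appropriate preference if $\ell\in\{0,1\}$, and with a leaf if $\ell=2$. Replacing subtrees that no example reaches by leaves gives $O(mp)$ nodes.

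(Soundness) Let $T$ follow $\pi$. Fix a test $\tau$ and one of its addresses, and choose $u$ and $s$ uniformly. The *trace* is the sequence of issues and symbols that $T$ reads, including a final $*$ if there is one. It determines the verdict on $(\alpha,\beta)$. Call $C_j$ *revealed* once one of its carriers has been read with a symbol other than $*$. Let $h$ be the number of clauses that are never revealed.

Flipping $s_j$ for an unrevealed clause does not change the trace. So, given the trace, these $h$ bits are independent and uniform, and the other bits are fixed. Every $q$th root of unity $\omega\ne1$ has $|(1+\omega)/2|\le1/2$. By Fourier inversion, $\ell$ takes each value with conditional probability at most $1/q+(1-1/q)2^{-h}$. The verdict is correct for at most one value. It therefore suffices to prove
$$\mathbb E\big[2^{-h}\big]\le(1-\eta)^{\mathrm{viol}_\pi(\tau)}.\tag{1}$$

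Fix $s$. Given a prefix of the trace, let $U_j$ be the set of values of $u_j$ compatible with it. Each symbol depends on at most one coordinate of $u$. Hence, given the prefix, the $u_j$ are independent and uniform on the sets $U_j$. For each clause $C_j$ that is false in $\pi$, define
$$f_j=\begin{cases}1&\text{if $C_j$ is revealed,}\\[2pt] 1/2&\text{if the first carrier of $C_j$ read showed $*$,}\\[2pt] 1-\dfrac{\mathbf 1[0\in U_j]}{2|U_j|}&\text{if no carrier of $C_j$ has been read.}\end{cases}$$
Let $\Phi$ be the product of these numbers. Initially $\Phi\le(1-\eta)^{\mathrm{viol}_\pi(\tau)}$. At the end $\Phi\ge2^{-h}$, because every factor is at least $1/2$ and revealed clauses contribute 1.

We show that reading an issue does not increase $\Phi$ in expectation. It changes at most one factor $f_j$, and only if the issue is a tail or carrier of $C_j$. If $f_j=1$, that factor cannot increase. Since reading stops at a $*$, the remaining case is that no carrier of $C_j$ has been read and $0\in U_j$.

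*The issue is a tail.* Let $U'\subseteq U_j$ be the states that give it the same symbol as state 0. The expected new value of $1-f_j$ is
$$\frac{|U'|}{|U_j|}\cdot\frac1{2|U'|}=\frac1{2|U_j|},$$
which is its old value.

*The issue is carrier number $i$.* We claim that $i\in U_j$. For $i=0$ this is our assumption. For $i\ge1$, the clause is false, so $b_i$ precedes $a_i$ in $\pi$, and $a_i$ has not been read. States 0 and $i$ agree on all other tails, and no carrier has been read. This proves the claim. Thus $f_j$ becomes $1/2$ with probability $1/|U_j|$ and becomes 1 otherwise. Its expectation is again unchanged.

This proves (1). Averaging over addresses and tests gives (c). □

### The Running Time of CONSLEARN

An order of $p$ issues holds about $p\log p$ bits, and a tight bound must use almost all of them. We store numbers as positions of *tokens* among *marks*. An ordering clause cannot say that a token lies outside a given gap, because the token would be both a head and a tail. We therefore store vectors with a fixed sum. Two such vectors differ exactly when the first exceeds the second in some coordinate.

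**Lemma 4.** *Fix $k\ge1$ and $g\ge2$. Let $\varphi$ be a $k$-CNF formula with $N$ variables, and let $R\ge3$ be an integer. In time polynomial in $|\varphi|$ and $R$, one can construct a list $\mathcal C$ of ordering clauses of width at most $gk$ that is satisfiable if and only if $\varphi$ is. Its ground set has size*
$$|V|\le(g+1)\lceil N/\lambda\rceil+gR,\qquad\text{where }\lambda=\big\lfloor\log\big((R+1)^{g-1}/g\big)\big\rfloor.$$

*Proof.* Partition $\{0,\dots,R\}^g$ by coordinate sum. Let $A$ be a largest class and $\sigma$ its sum. Then $|A|\ge(R+1)^{g-1}/g\ge2$, so $0<\sigma<gR$. Fix a surjection $A\to\{0,1\}^\lambda$, which we call decoding.

Split the variables into $\lceil N/\lambda\rceil$ *blocks* of at most $\lambda$ variables. A vector of $A$ thus decodes to an assignment of any block. Group the blocks into *zones* of $gR$ blocks, with a possibly smaller last zone.

Each block $B$ has tokens $x_{B,1},\dots,x_{B,g}$. Each zone has marks $r_{j,i}$ for $1\le j\le g$ and $1\le i\le R$. We write $r^B_{j,i}$ for the marks of the zone of $B$. The tokens and marks form $V$, which has the stated size. There are two types of clauses.

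1. For each block $B$ and each $v\in\{0,\dots,R\}^g$ with sum greater than $\sigma$, include
$$\bigvee_{j:\,v_j\ge1}\big(x_{B,j}<r^B_{j,v_j}\big).$$
2. For each clause $D$ of $\varphi$, let $B_1,\dots,B_d$ be the distinct blocks it meets. For each $(v^1,\dots,v^d)\in A^d$ whose decoding falsifies $D$, include
$$\bigvee_{e=1}^d\ \bigvee_{j:\,v^e_j<R}\big(r^{B_e}_{j,\,v^e_j+1}<x_{B_e,j}\big).$$

These disjunctions are nonempty and meet Definition 3.

Suppose first that $\varphi$ is satisfiable. Choose vectors $v^B\in A$ that decode to a satisfying assignment. Place each mark $r_{j,i}$ at position $i$ and each token $x_{B,j}$ at position $v^B_j+1/2$, breaking ties arbitrarily. In a clause of type 1, some $v_j$ exceeds $v^B_j$, so the clause holds. In a clause of type 2, some $v^e$ differs from $v^{B_e}$. Their sums are equal, so $v^{B_e}_j\ge v^e_j+1$ for some $j$, and the clause holds.

Conversely, consider any order $\pi$ of $V$. Let $z^B_j$ be the largest $i$ such that $r^B_{j,i}$ precedes $x_{B,j}$, or 0 if there is none. If $z^B$ has sum greater than $\sigma$, call $B$ *bad*. The clause of type 1 for $B$ and $z^B$ is then false. For every other block, choose $v^B\in A$ with $v^B\ge z^B$ coordinatewise, and decode it. Assign the bad blocks arbitrarily.

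Suppose that this assignment falsifies a clause $D$ that meets no bad block. Then the clause of type 2 for $D$ and the vectors $v^B$ is false, since a true disjunct would give $z^B_j>v^B_j$. We have shown:

(†) *For every order there is an assignment such that, for each clause $D$ it falsifies, the order violates a clause of type 2 belonging to $D$ or a clause of type 1 belonging to a block that meets $D$.*

In particular, an order satisfying $\mathcal C$ yields an assignment satisfying $\varphi$. □

**Theorem 5.** *Under SETH, CONSLEARN for UI-CP trees cannot be solved in time $(p!)^{1-\varepsilon}\,\mathrm{poly}(m,p)$ for any $\varepsilon>0$. Under ETH, it cannot be solved in time $2^{o(p\log p)}\,\mathrm{poly}(m,p)$. Both statements hold even for strict examples.*

*Proof.* Let $\varphi$ be a $k$-CNF formula with $N$ variables and no repeated clauses. Apply Lemma 4 with $R=\lceil N/\log^2N\rceil$, so that $\lambda=(g-1-o(1))\log N$. Then apply Lemma 3 with $q=2$ and $t=1$, making each clause of $\mathcal C$ a test.

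By parts (b) and (c), a consistent UI-CP tree exists if and only if $\varphi$ is satisfiable. For fixed $k$ and $g$, we have $m=N^{O(1)}$ and
$$p\le\Big(\frac{g+1}{g-1}+o(1)\Big)\frac N{\log N}.$$
Consequently,
$$\log p!\le p\log p\le\Big(\frac{g+1}{g-1}+o(1)\Big)N.$$

Given $0<\varepsilon<1$, choose $g$ with $(1-\varepsilon)\frac{g+1}{g-1}<1-\varepsilon/2$. The first running time would solve $k$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every $k$. With $k=3$ and $g=2$, the second would solve 3-SAT in time $2^{o(N)}$. □

Under ETH, this separates UI-CP from the other five classes. Four of them have polynomial-time consistency algorithms (Liu and Truszczynski 2015). For CI-UP, it suffices to run the CI-FP algorithm for each of the $2^p$ choices of preferred values.

### The MAXLEARN Problem

We start with the trivial guarantee.

**Proposition 6.** *One can find in polynomial time a UI-CP tree that satisfies at least $m/3$ examples, and at least $m/2$ if all examples are strict.*

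*Proof.* Consider a single leaf, a list of all issues with preferences $1>0$, and the same list with preferences $0>1$. The leaf satisfies every equivalence example. Each strict example is satisfied by exactly one of the two lists. Return the best of the three trees. □

Unless P = NP, neither constant can be improved, even on consistent data.

**Theorem 7.** *There is $\gamma>0$ such that, for every $c>0$ and $q\in\{2,3\}$, it is NP-hard to distinguish*
$$\mathrm{opt}(\mathcal E)=1\qquad\text{from}\qquad\mathrm{opt}(\mathcal E)\le\frac1q+\min\{p^{-c},m^{-\gamma}\}.$$
*For $q=2$, this holds with strict examples only.*

*Proof.* We use two known results.

- For some $0<\delta<1$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses (Arora et al. 1998). We may assume that no clause repeats a variable.
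- For every $M$, there is an explicit 8-regular multigraph on $\mathbb Z_M\times\mathbb Z_M$ whose normalized adjacency matrix $W$ has norm at most $5\sqrt2/8<0.9$ on the vectors orthogonal to the constants (Gabber and Galil 1981; Hoory, Linial, and Wigderson 2006, Theorem 8.2).

Let $\varphi$ be such a formula, with $M$ clauses indexed by $\mathbb Z_M$ and at most $3M$ variables. For each variable $x$ and each $j\le t$, put elements $x^0_j,x^1_j$ in $V$. The $j$th *copy* of a clause replaces each literal $x$ by $(x^0_j<x^1_j)$ and each literal $\neg x$ by $(x^1_j<x^0_j)$. An order of $V$ thus defines $t$ assignments, one for each $j$.

Label each vertex of the graph with the clause indexed by its first coordinate. Each of the $M^28^{t-1}$ walks with $t$ vertices gives a test, whose $j$th clause is the $j$th copy of the label of the $j$th vertex. Apply Lemma 3 with $k=3$, so that $K=48$ and $\eta=1/8$. If $\varphi$ is satisfiable, then $\mathrm{opt}(\mathcal E)=1$.

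In the other case, fix an order $\pi$. Let $F_j$ be the diagonal matrix with entry $\sqrt{7/8}$ at vertices whose label is falsified by the $j$th assignment, and 1 elsewhere. Let $e$ be the positive constant unit vector. Then $\|F_je\|^2\le1-\delta/8$.

We can write $W=0.1\,ee^{\top}+0.9\,W'$ with $\|W'\|\le1$. Hence
$$\|F_jWF_{j+1}\|\le0.1(1-\delta/8)+0.9=:\rho<1.$$
It follows that
$$\mathbb E_\tau\big[(7/8)^{\mathrm{viol}_\pi(\tau)}\big]=(F_1e)^{\top}(F_1WF_2)\cdots(F_{t-1}WF_t)(F_te)\le\rho^{t-1}.$$
By Lemma 3(c), $\mathrm{opt}(\mathcal E)\le1/q+\rho^{t-1}$.

Take $t=1+\lceil C\log M\rceil$, where $C=\max\{1,2c/\log(1/\rho)\}$. Then
$$m\le M^2\cdot384^t\le2^{11t}\le2^{22(t-1)}.$$
So the reduction runs in polynomial time, and $\rho^{t-1}\le m^{-\gamma}$ for $\gamma=\log(1/\rho)/22$. Also $p=O(M\log M)\le M^2$ for large $M$, so $\rho^{t-1}\le M^{-2c}\le p^{-c}$. □

Liu and Truszczynski (2016) proposed aggregating several PLP-trees into a forest. Say that a forest is *consistent by majority* with a set of strict examples if, on each example, more of its trees give the correct verdict than the opposite one. Its trees may follow different orders.

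**Corollary 8.** *Fix $c>0$, and consider strict examples that are consistent with a single UI-CP tree.*

*(i) Unless P = NP, no polynomial-time algorithm finds a forest of at most $p^c$ UI-CP trees that is consistent by majority.*

*(ii) Unless NP = RP, no distribution-free PAC learner that outputs UI-CP trees attains accuracy $1/2+p^{-c}$ in time polynomial in $p$ and the size of the target tree.*

*Proof.* Use the instances of Theorem 7 with $q=2$ and exponent $c+1$.

(i) In such a forest, some tree has at least $m/p^c$ more correct verdicts than opposite ones. Every example differs on $Z$. So we may replace the children of all $Z$-nodes by leaves and move $Z$ to the end of the order without changing a verdict. Now replace each leaf that examples still reach by a $Z$-node that is correct on at least half of them. The resulting UI-CP tree has accuracy at least
$$1/2+p^{-c}/2>1/2+p^{-c-1}.$$
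Thus the forest exists only if $\varphi$ is satisfiable, and an algorithm finding it would distinguish the two cases.

(ii) Following Pitt and Valiant (1988), run the learner on the uniform distribution over $\mathcal E$ and evaluate its output on $\mathcal E$. In the satisfiable case, the target has size $O(mp)$ by Lemma 3(b). In the other case, no output has the required accuracy. □

The last result combines the two kinds of lower bound.

**Theorem 9.** *Assume Gap-ETH. For every $0<\varepsilon<1$ and $q\in\{2,3\}$, there is $\kappa>0$ such that no algorithm running in time $2^{\kappa p\log p}\,\mathrm{poly}(m,p)$ distinguishes*
$$\mathrm{opt}(\mathcal E)=1\qquad\text{from}\qquad\mathrm{opt}(\mathcal E)\le\frac1q+2^{-p^{1-\varepsilon}}.$$
*For $q=2$, this holds with strict examples only.*

*Proof.* Let $\varphi,\theta,\delta,\Delta$ be as in Gap-ETH. Apply the construction of Lemma 4 with $g=2$ and $R=\lceil N^{\varepsilon/20}\rceil$. Then $|A|=R+1$ and $\lambda=\Theta(\log N)$, where constants may depend on $\varepsilon,\delta,\Delta$.

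Each block yields $O(R^2)$ members of $\mathcal C$, and each clause of $\varphi$ yields $O(R^3)$. So $|\mathcal C|=O(NR^3)$. A zone has at most $2R\lambda$ variables, so each element of $V$ occurs in $O(R^4\lambda)$ members.

Let $t=\lceil N^{1-\varepsilon/2}\rceil$. Turn every sequence in $\mathcal C^t$ into a test by scanning it and discarding each clause that shares an element with one already kept. Apply Lemma 3 with $k=6$. If $\varphi$ is satisfiable, then $\mathrm{opt}(\mathcal E)=1$.

In the other case, fix an order $\pi$. A block meets at most $\Delta\lambda$ clauses of $\varphi$. By (†), $\pi$ therefore violates at least $\delta N/(\Delta\lambda)$ members of $\mathcal C$, counted with multiplicity. At any point of the scan, the kept clauses share elements with only $O(tR^4\lambda)=o(N/\lambda)$ members.

So in a uniformly random sequence, whatever the earlier entries are, the next entry is both violated and kept with probability $\Omega(1/(R^3\lambda))$. For large $N$, this gives
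$$\mathbb E_\tau\big[(1-\eta)^{\mathrm{viol}_\pi(\tau)}\big]\le\exp\Big(-\Omega\Big(\frac t{R^3\lambda}\Big)\Big)\le2^{-N^{1-\varepsilon}}.$$

Finally, $\log m=O(t\log N)=o(N/\log N)$. Hence the reduction takes time $2^{o(N)}$, and $p\le CN/\log N\le N$ for a constant $C$ and large $N$. Lemma 3(c) now gives the stated bound on $\mathrm{opt}(\mathcal E)$. Since $p\log p\le CN$, an algorithm with $\kappa=\theta/(2C)$ would contradict Gap-ETH. □

## Conclusions and Future Work

We settled the remaining case in the classification of consistent learning for PLP-trees, and proved conditional lower bounds that match the naive algorithms. Table 1 collects the results.

| Question for UI-CP trees | Achievable | Lower bound |
|---|---|---|
| Complexity of CONSLEARN | in NP | NP-hard |
| Time for CONSLEARN, up to polynomial factors | $p!$ | no $(p!)^{1-\varepsilon}$, under SETH |
| Polynomial-time accuracy on consistent data | $1/3$ | no $1/3+p^{-c}$, unless P = NP |
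| The same, for strict examples | $1/2$ | no $1/2+p^{-c}$, unless P = NP |

Table 1: Results for UI-CP trees

The lower bounds concern learners that must output collapsible trees or forests of them. On the same consistent inputs, the algorithm of Liu and Truszczynski finds a consistent CI-CP tree in polynomial time. The difficulty lies in making the branches share one importance order.

Three questions remain. We do not know whether Theorem 7 holds for every $\gamma<1$, or whether Theorem 9 follows from ETH alone. Also, when each table depends on a bounded number of issues, Theorem 2 gives NP-hardness of exact learning, but the best accuracy attainable in polynomial time on consistent data is open.
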